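\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ba}{\mathbf a}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MI}{MI}

\title{\textsc{Trial and Error Learning for Arbitrarily Varying Games:\\
Square-Root Regret after an Unavoidable Exponential Start-Up}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trial and error algorithms let agents who observe only their own utilities maximize welfare in interdependent games, and they can be made to tolerate independent noise. We study what remains possible when the game varies arbitrarily with time. We give an algorithm, using no communication, labels or shared randomness, whose welfare regret is $\tilde O(\sqrt T)$ plus a start-up cost. It requires that the influence of the agents on one another, measured over periods of $\tau$ rounds, be strongly connected above the level $1/(4\tau)$. Both the rate and this level are optimal. For $n$ agents and interdependence of size $\delta$ the start-up cost is $\delta^{-O(n)}$, and we prove that no algorithm avoids it. On a ring where a single bit is unknown, bounded additive disturbances delay learning for $\delta^{-\Omega(n)}$ rounds, against $O(n\delta^{-2}\log n)$ under independent noise. It follows that when interdependence is as large as the stakes, but both may be small, the minimax regret is $T^{1-\Theta(1/n)}$. A logarithmic number of shared random bits removes the exponential cost.
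\end{abstract}

\section{Introduction}

Suppose that several agents play a game repeatedly, each seeing nothing but its own actions and utilities. Trial and error learning (TEL) \cite{Young,PY} leads them to an equilibrium of maximal welfare, and the variant of \cite{MYP} to a profile of maximal welfare, provided that every group of agents can affect somebody outside the group. Taupin, Leturc and Le Martret \cite{TLL} extend TEL to i.i.d.\ random utilities. Their agents average over periods of $\tau_0\log(1/\epsilon)$ rounds, and the condition $2\tau_0\delta^2\ge1$ lets them attribute a change of size $\delta$ to another agent rather than to noise. This inference fails when the environment has memory, since an outside disturbance can look exactly like an agent who explores. We ask what can be learned, and how fast, when the games form an arbitrary sequence.

Other extensions of these algorithms treat a finite set of disturbances \cite{RSL}, i.i.d.\ or Markovian rewards with collisions \cite{BL}, or explicit one-bit messages \cite{KDS}. Arbitrary sequences have been studied in the collision model of multi-player bandits. There, Bubeck, Li, Peres and Sellke \cite{BLPS} obtained regret $\tilde O(T^{1-1/(2n)})$ and suggested that the exponent might have to deteriorate with the number $n$ of agents. Gan \cite{Gan} recently showed that it need not, by achieving $\tilde O(\sqrt T)$. In that model a positive utility proves the absence of a collision. A general game offers no such certificate, and we show that both behaviors then occur. The rate is $\sqrt T$ for every fixed strength of interdependence, while the worst-case exponent over all strengths tends to $1$.

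\subsection{Problem Setup}

Let $I$ be a set of $n\ge2$ agents with finite action sets $A_i$. Write $A=\prod_iA_i$ and $N=|A|$. The game of round $t\le T$ is a random table $U^t=(U_i^t(\ba))_{i,\ba}$ with entries in $[0,1]$ and mean $u^t$. The tables are independent, and their laws are arbitrary and fixed before play. This covers the i.i.d.\ games of \cite{TLL} and all deterministic sequences, hence also dependent noise, by conditioning on its realization. We take $T\ge4$.

In round $t$, agent $i$ plays $a_i^t$ and observes only $U_i^t(\ba^t)$. An algorithm is \emph{completely uncoupled} if $a_i^t$ depends only on $t$, on the agent's own past actions and utilities, and on private random choices. These choices are independent across agents and independent of the tables. Welfare and regret are
\[
W^t(\ba)=\frac1n\sum_iu_i^t(\ba),\qquad
R_T=\max_{\ba\in A}\sum_{t=1}^TW^t(\ba)-\EE\sum_{t=1}^TW^t(\ba^t).
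\]

\begin{definition}[Interdependence]
A game $g$ is \emph{$\delta$-interdependent} if for each profile $\ba$ and each $\emptyset\ne J\subsetneq I$ there are $i\notin J$ and $a'_J$ with $|g_i(a'_J,a_{-J})-g_i(\ba)|\ge\delta$. A sequence $(u^t)$ is \emph{persistently $\delta$-interdependent} if every average of consecutive terms is $\delta$-interdependent.
\end{definition}

For a constant sequence this is the assumption of \cite{TLL}, with $\delta$ in place of $3\delta$. It also holds for $u_i^t(\ba)=g_i(\ba)+\xi_i^t$ when $g$ is $\delta$-interdependent, whatever the disturbances $\xi_i^t$.

The letters $c,C$ denote positive absolute constants, which may change from line to line, and subscripts indicate other dependencies. We write $[m]=\{1,\dots,m\}$. Logarithms are natural.

\subsection{Paper Outline and Contributions}

Section~\ref{sec:frame} introduces a measure of influence and shows that the two moods of TEL, content and discontent, can carry messages through any sequence of games whose influence exceeds $1/(4\tau)$. The environment can forge messages, but only a few, and it must choose them in advance.

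Section~\ref{sec:atel} defines Adversarial TEL (ATEL) and states its $\tilde O(\sqrt T)$ regret bound, Theorem~\ref{thm:upper}. Proposition~\ref{prop:sharp} shows that the leading term cannot be improved and that regret is linear below the level $1/(4\tau)$. Their proofs are in the appendices.

Section~\ref{sec:lower} shows that the start-up cost of ATEL, which is exponential in $n$, is inherent (Theorem~\ref{thm:lower}). Corollary~\ref{cor:exp} combines the two theorems into the minimax rate $T^{1-\Theta(1/n)}$. The exponential bounds of Hart and Mansour \cite{HM} come from the size of the utility tables. The obstruction here is different, as a single bit has to be learned and the difficulty is to tell the other agents from the environment.

Several tools come from elsewhere. Our period statistic is a pick-and-freeze estimator \cite{Sobol}. List decoding followed by authentication, and attacks that imitate the sender, are classical for arbitrarily varying channels \cite{CN,Hughes,Langberg}. Replacing shared randomness by a short index is due to Ahlswede and Newman \cite{Ahlswede,Newman} and is also used in \cite{BLPS,Gan}; Gan also delivers this index through short lists of random identifiers. The weights are those of Exp3 \cite{ACFS}. The lower bound uses the product structure of transcripts, as in \cite{BJKS}, and the contraction of information by i.i.d.\ sums, see \cite{KN}.

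\section{Theoretical Framework}\label{sec:frame}

\subsection{Influence}

Equip $A$ with the uniform distribution and the associated $L^2$ norm. For $f:A\to[0,1]$ and $J\subset I$, let $E_Jf$ be the average of $f$ over the actions of $J$, and set
\[
V_J(f)=\|f-E_Jf\|^2=\|f\|^2-\|E_Jf\|^2 .
\]
The $E_J$ are orthogonal projections on spaces that decrease with $J$. Hence $V_J(f)$ is non-decreasing in $J$, and $0\le V_J(f)\le\Var f\le1/4$. We write $V_j=V_{\{j\}}$.

Time is divided into \emph{periods} of $\tau$ rounds and \emph{frames} of $D$ rounds, where $\tau$ divides $D$. A final incomplete frame is ignored. For a given period, $\bar u$ denotes the average of $u^t$ over that period.

\begin{definition}[Influence]
The \emph{influence} of $j$ on $i\ne j$ in a frame is the average of $V_j(\bar u_i)$ over its periods. The frame is \emph{$\theta$-connected} if the arcs $j\to i$ of influence at least $\theta$ form a strongly connected graph on $I$.
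\end{definition}

\begin{assumption}[Connectivity]\label{ass}
Every frame is $(\frac1{4\tau}+\gamma)$-connected, where $0<\gamma\le\frac14$.
\end{assumption}

From now on an \emph{arc} has influence at least $\frac1{4\tau}+\gamma$. Arcs may change from frame to frame, and the signs of the effects from period to period. If $j$ has two actions and switching between them always shifts the utility of $i$ by $\delta$, the influence is $\delta^2/4$. It exceeds $1/(4\tau)$ when $\tau\delta^2>1$, which has the form of the noise condition of \cite{TLL}.

\begin{lemma}\label{lem:inter}
In a persistently $\delta$-interdependent sequence, every frame is $\theta$-connected with $\theta=\delta^2/(2n^4N)$. Thus Assumption~\ref{ass} holds with $\tau=\lceil1/\theta\rceil$ and $\gamma=\theta/2$.
\end{lemma}

\begin{proof}
Fix $\emptyset\ne J\subsetneq I$ and a period. Changing the actions of $J$ one at a time, we find $j\in J$, $i\notin J$ and two profiles that differ only at $j$, on which $\bar u_i$ differs by at least $\delta/n$. So $V_j(\bar u_i)\ge\delta^2/(2n^2N)$. Averaging over the frame, one of the at most $n^2$ pairs $(j,i)$ leaving $J$ has influence at least $\theta$.
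\end{proof}

The agents know $T,\tau,D,\gamma$ and a bound $\bar n\ge n$. Frames need only have logarithmic length.

\begin{condition}[Frame length]\label{cond}
$D\ge C_0\,\tau\,\bar n^3\gamma^{-7}\log T$, for a large enough absolute constant $C_0$.
\end{condition}

\subsection{Moods as Signals}

Each agent replaces its utility by the bit $y_i^t=\mathbf 1\{\zeta_i^t\le U_i^t(\ba^t)\}$, with $\zeta_i^t$ private and uniform on $[0,1]$. This amounts to replacing the tables by independent $\{0,1\}$-valued tables with the same means.

During a period, a \emph{content} agent draws one action uniformly and keeps it. A \emph{discontent} agent draws a new uniform action in every round. Each agent computes
\[
Y_i=\tau^{-2}\sum_{s\ne t}y_i^sy_i^t\in[0,1],
\]
where $s,t$ range over the period. A discontent agent with enough influence on $i$ lowers the mean of $Y_i$, whatever the sign of its effect.

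\begin{lemma}\label{lem:period}
Let $J$ be the set of discontent agents in a period. Then $\EE Y_i=b_i-d_i$, where $b_i\in[0,1]$ depends only on the mean games of the period and $|d_i|\le1/4$. Moreover, $d_i=0$ if $J=\emptyset$, and $d_i\ge V_j(\bar u_i)-\frac1{4\tau}$ for each $j\in J$.
\end{lemma}

\begin{proof}
Given the actions of the content agents, the $y_i^t$ are independent with means $E_Ju_i^t$. Hence
\[
\EE Y_i=\tau^{-2}\sum_{s\ne t}\langle E_Ju_i^s,E_Ju_i^t\rangle=\|E_J\bar u_i\|^2-\tau^{-2}\sum_t\|E_Ju_i^t\|^2 .
\]
Let $b_i$ be this value for $J=\emptyset$. Then $d_i=V_J(\bar u_i)-\tau^{-2}\sum_tV_J(u_i^t)$, and the claims follow from the properties of $V_J$.
\end{proof}

\subsection{Signalling Frames}

A \emph{word} is a pair $w=(\kappa,v)$ made of a \emph{key} $\kappa\in[T^6]$ and an integer $0\le v<T^{13}$. Set
\[
\alpha=\frac\gamma{10},\quad Q=\Big\lceil\frac{\bar n}\alpha\Big\rceil,\quad
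\beta=\frac{\alpha^2}{2Q},\quad m=\Big\lfloor\frac D{\tau Q}\Big\rfloor,\quad
\ell=\Big\lceil\frac{4Q}{\alpha^2}\Big\rceil .
\]
Condition~\ref{cond} gives $m\ge20\beta^{-2}\log T$. Fix codewords $c_w:[m]\to[Q]$ such that any two agree on at most a fraction $1/Q+\beta$ of $[m]$. They exist because, by Hoeffding's inequality, a uniform random choice fails with probability at most $T^{38}e^{-2m\beta^2}<1$.

For an array $y$ indexed by $[m]\times[Q]$, let $\av(y)$ be its average, let $\av_w(y)=\frac1m\sum_ry(r,c_w(r))$, and let $\Delta_w(y)=\av(y)-\av_w(y)$. The next lemma is a form of the Johnson bound.

\begin{lemma}\label{lem:list}
If $y$ has entries in $[0,1]$, at most $\ell$ words satisfy $|\Delta_w(y)|\ge\alpha$.
\end{lemma}

\begin{proof}
Use the inner product $\av(yy')$ and set $\phi_w(r,q)=1-Q\mathbf 1\{q=c_w(r)\}$. Then $\Delta_w(y)=\langle\phi_w,y\rangle$, $\|\phi_w\|^2\le Q$, and $\langle\phi_w,\phi_{w'}\rangle\le Q\beta=\alpha^2/2$ for $w\ne w'$. If $h$ words have $\Delta_w(y)\ge\alpha$, summing over them gives $h^2\alpha^2\le\|\sum\phi_w\|^2\le hQ+h^2\alpha^2/2$. So $h\le2Q/\alpha^2$, and the same holds for the opposite sign.
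\end{proof}

In a \emph{signalling frame}, the first $mQ$ periods are indexed by $[m]\times[Q]$ and the others are unused. An agent \emph{sends} $w$ by being discontent in the periods $(r,c_w(r))$ and content otherwise. An agent that sends nothing is always content. Agent $i$ \emph{hears} the words $w$ with $\Delta_w(Y_i)\ge5\alpha$. There are at most $\ell$ of them.

\begin{proposition}\label{prop:channel}
Suppose that Assumption~\ref{ass} and Condition~\ref{cond} hold. Each frame has a set of at most $n^2\ell$ \emph{exceptional} words, determined by $(u^t)$ alone, with the following property. If all agents signal in this frame, then given the past and the words sent, with probability at least $1-T^{-3}$ every non-exceptional word $w$ satisfies:
\begin{enumerate}
\item[(i)] if nobody sends $w$, then nobody hears it;
\item[(ii)] if $j$ sends $w$ and $j\to i$ is an arc, then $i$ hears it.
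\end{enumerate}
In this case we call the frame \emph{faithful}.
\end{proposition}

\begin{proof}
View $b_i$, $d_i$ and $v_{ji}=V_j(\bar u_i)$ as arrays indexed by the periods. Call $w$ exceptional if $|\Delta_w|\ge\alpha$ on one of the $n^2$ arrays $b_i$ and $v_{ji}$, $j\ne i$. Lemma~\ref{lem:list} bounds the number of such words.

The variable $\Delta_w(Y_i)$ is an average of $m$ independent terms in $[-1,1]$. With probability at least $1-2nT^{19}e^{-m\alpha^2/2}\ge1-T^{-3}$, it is within $\alpha$ of its mean for all $i$ and $w$. By Lemma~\ref{lem:period}, this mean is
\[
\Delta_w(b_i)+\av_w(d_i)-\av(d_i).
\]
At most a fraction $n/Q\le\alpha$ of the periods contain a discontent agent, so $|\av(d_i)|\le\alpha$. For non-exceptional $w$ we therefore have $|\Delta_w(Y_i)-\av_w(d_i)|\le3\alpha$.

If nobody sends $w$, at most a fraction $n(1/Q+\beta)\le2\alpha$ of its periods contain a discontent agent. Then $\av_w(d_i)\le\alpha$, which gives (i).

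Now let $j$ send $w$, and let $j\to i$ be an arc. Fewer than $Q$ periods are unused, so $\av(v_{ji})\ge\frac1{4\tau}+\gamma-\frac1{4m}\ge\frac1{4\tau}+9\alpha$. Agent $j$ is discontent in all periods of $w$, hence
\[
\av_w(d_i)\ge\av(v_{ji})-\Delta_w(v_{ji})-\tfrac1{4\tau}\ge8\alpha .
\]
This gives (ii).
\end{proof}

\section{Varying Games -- ATEL}\label{sec:atel}

Two obstacles remain.

\paragraph{Forgery} A word bearing a random key is almost never exceptional. At first, however, an agent can trust no key but its own.

\paragraph{Delay} Signalling is costly, so the agents can pool their observations only rarely. A learner that updates at $B$ predetermined times has regret of order at least $T/\sqrt B$ \cite[Lemma 7.2]{EKMM}. With a cost for each update, this leads to $T^{2/3}$.

\subsection{Definition of ATEL}

All agents run the same program. Agent $i$ numbers its actions and draws a key $\kappa_i$ and a seed $\rho_i$, independently and uniformly in $[T^6]$. Its \emph{card} is $(\kappa_i,\rho_i,|A_i|)$, encoded as an integer below $T^{13}$. The program also contains a fixed list of \emph{tapes} $\omega_1,\dots,\omega_{T^6}\in[0,1]^{6T}$, chosen in Appendix~\ref{app:tape}. An agent that cannot carry out an instruction plays its first action from then on.

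\subsubsection{Handshake}

Let $\lambda=1+\bar n\ell$, $H_1=\lceil3\lambda^{\bar n}\log T\rceil$ and $H_2=\lceil3\bar n\lambda H_1\log T\rceil$. The first $\bar n(H_1+H_2)$ frames are signalling frames, split into two phases.

\begin{enumerate}
\item \emph{Spreading keys} takes $H_1$ attempts of $\bar n$ frames. Agent $i$ starts each attempt with the working list $\{\kappa_i\}$. In each frame it sends $(\kappa,0)$ with $\kappa$ uniform in this list, then adds the keys of all words heard. Working lists have size at most $\lambda$, so their union $\mathcal K_i$ over the attempts has size at most $\lambda H_1$.
\item \emph{Collecting cards} takes $\bar nH_2$ frames. Agent $i$ keeps a set $\mathcal C_i$, initially containing its own card. In each frame it sends a uniform element of $\mathcal K_i\times\mathcal C_i$. It adds $v$ to $\mathcal C_i$ when it hears $(\kappa_i,v)$, and ignores all other keys.
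\end{enumerate}

The handshake \emph{succeeds} if the keys are distinct and each $\mathcal C_i$ ends up equal to the set of the $n$ cards. The agents then know $n$, order themselves by key, and have a common description of $A$. They adopt the smallest key $\kappa^\star$, and the tape $\omega_{\rho^\star}$ indexed by the seed on the same card.

From then on an agent can \emph{announce} an integer $v$ in $n$ signalling frames. It sends $(\kappa^\star,v)$ throughout, and any agent that hears a word with key $\kappa^\star$ sends it in the remaining frames of the announcement.

\subsubsection{Learning}

Let $S=n^2ND$, let $L$ be the smallest multiple of $D$ with $L\ge\sqrt{ST/\log N}$, and let $\eta=1/(4L)$. The agents maintain a distribution $p$ on $A$, initially uniform, and repeat the following block of $L+S$ rounds. The draws in steps 1 and 3 are read from the common tape.

\begin{enumerate}
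\item Draw independently a benchmark $\bar\ba\sim p$, a trial profile $\ba'\sim p$, a uniform round $s$ among the next $L$ rounds, and a uniform agent $i^\star$.
\item \emph{Trial.} In round $s$, play $\ba'$. Starting with the next frame, $i^\star$ announces $y_{i^\star}^s$. If it is $1$, \emph{accept}: $\ba'$ becomes the benchmark. Otherwise \emph{revert} to $\bar\ba$. The rounds from $s$ to the end of the announcement are \emph{reserved}. If the announcement does not fit within the $L$ rounds, it is omitted and those from $s$ on are reserved. Idle reserved rounds are played arbitrarily.
\item In each of the $L$ rounds that is not reserved, \emph{explore} with probability $1/2$ by playing a fresh sample from $p$. Otherwise play the benchmark.
\item \emph{Update.} In the following $S$ rounds, each agent $i$ announces $\lceil\hat X_i(\ba)\rceil$ for each $\ba$, where
\[
\hat X_i(\ba)=\frac2{p(\ba)}\sum_{t\text{ exploring},\ \ba^t=\ba}(1-y_i^t).
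\]
With $\tilde X=\frac1n\sum_i\lceil\hat X_i\rceil$, multiply $p(\ba)$ by $e^{-\eta\tilde X(\ba)}$ and normalize.
\end{enumerate}

\subsection{Theoretical Analysis of ATEL}

\begin{theorem}[ATEL regret]\label{thm:upper}
Under Assumption~\ref{ass} and Condition~\ref{cond}, ATEL satisfies
\[
R_T\le Cn\sqrt{DTN\log N}+(\bar n/\gamma)^{C\bar n}D\log^2T .
\]
If the agents share $O(\log T)$ random bits, independent of the games, the handshake can be shortened so that the second term becomes $C\bar n^2D\log T$.
\end{theorem}

Theorem~\ref{thm:upper} is proven in Appendix~\ref{app:upper}. The trial is what overcomes the delay. Let $X$ be the vector of total losses in a block. Keeping $p$ fixed during the block costs about $\eta\Var_p(X)$. But this variance is large only if the losses of different rounds are positively correlated, and then keeping a profile that has just done well is profitable. One trial at a uniform time recovers $\Var_p(X)/(4L)$, up to a constant.

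Lemma~\ref{lem:inter} allows $D\le C_{n,N}\delta^{-16}\log T$, which gives the following.

\begin{corollary}\label{cor:delta}
Given $n,N,\delta,T$, the parameters can be chosen so that on every persistently $\delta$-interdependent sequence
\[
R_T\le C_{n,N}\big(\delta^{-8}\sqrt{T\log T}+\delta^{-Cn}\log^3T\big).
\]
With shared random bits, $\delta^{-Cn}\log^3T$ may be replaced by $\delta^{-16}\log^2T$.
\end{corollary}

Neither the level $1/(4\tau)$ nor the order $\sqrt{DT}$ can be improved.

\begin{proposition}\label{prop:sharp}
Consider two agents with two actions each and any completely uncoupled algorithm, even one with shared randomness.
\begin{enumerate}
\item[(i)] If $D\ge\tau\gamma^{-2}\log T$, there is a sequence of $1$-interdependent games, with all frames $(\frac1{4\tau}-\gamma)$-connected, on which $R_T\ge T/4-1$.
\item[(ii)] If $\frac1{4\tau}+\gamma\le\frac18$, $D\ge2\tau$ and $D$ divides $T$, there is a sequence satisfying Assumption~\ref{ass} on which $R_T\ge\sqrt{DT}/17$.
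\end{enumerate}
\end{proposition}

Proposition~\ref{prop:sharp} is proven in Appendix~\ref{app:sharp}.

\section{The Cost of Starting}\label{sec:lower}

We now show that every algorithm pays a cost exponential in $n$, even in a fixed game with additive disturbances.

\subsection{The Ring Game}

Let $I=[n]$, $A_i=\{-1,1\}$ and $0<\delta\le1/2$. For $\sigma\in\{-1,1\}$, define
\[
g_1^\sigma(\ba)=\tfrac12+\tfrac\delta2\,\sigma a_n,\qquad
g_i^\sigma(\ba)=\tfrac12+\tfrac\delta2\,a_{i-1}\quad(2\le i\le n).
\]
This game is $\delta$-interdependent. Its unique profile of maximal welfare is $(1,\dots,1,\sigma)$. Every profile is a Nash equilibrium, so this is also the equilibrium sought by TEL. We let the agents know $n,\delta,T$ and their positions, so that only $\sigma$ is unknown.

Under bounded centered noise that is independent over time, the problem is easy. Agent $n$ plays $1$ for $C\delta^{-2}\log n$ rounds. Agent $1$ reads $\sigma$ from its average utility and plays it for as long, and so on around the ring. After $Cn\delta^{-2}\log n$ rounds, agent $n$ knows $\sigma$ with probability $0.99$.

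\begin{theorem}[Exponential start-up]\label{thm:lower}
Let $k=\lfloor n/2\rfloor$, and let $K$ be a positive integer with
\[
K\le\max\Big\{\frac1{4\delta},\ \frac1{8\delta^2\log(24nT)}\Big\}
\qquad\text{and}\qquad T\le\frac{K^k}{50}.
\]
For every completely uncoupled algorithm there are $\sigma$ and numbers $\xi_i^t\in[-\frac14,\frac14]$ such that, on the deterministic sequence $u_i^t=g_i^\sigma+\xi_i^t$,
\[
\EE\,\#\{t\le T:a_n^t\ne\sigma\}\ge\frac T4,\qquad\text{and hence}\qquad R_T\ge\frac{\delta T}{4n}.
\]
\end{theorem}

For $\delta=1/8$, learning thus takes at least of order $2^{n/2}$ rounds. For fixed even $n$ and small $\delta$, it takes at least $\delta^{-n}$ rounds, up to logarithmic factors.

\subsection{Proof of the Lower Bound}

The disturbance of each agent is made of $K-1$ imitations of its predecessor. Along a path, each hop then divides information by $K$. The ring is a closed loop, and the imitations cannot react to the true agents as the true predecessor does. We handle this by cutting the ring at two opposite points.

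\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call \emph{stream} an element of $\{-1,1\}^T$. Extend the algorithm to real utilities by clipping them to $[0,1]$. For a stream $x$ and $o\in\mathbb R^T$, let $\Pi_i(x\mid o)$ be the probability that agent $i$ plays $x$ when it is fed the utilities $o$. The law of $x^1,\dots,x^t$ under $\Pi_i(\cdot\mid o)$ depends only on $o^1,\dots,o^{t-1}$.

\medskip\noindent\textbf{Step 1: the imitations.}
We construct laws $\nu_0,\dots,\nu_n$ on streams, with mean vectors $e_0,\dots,e_n$, such that:
\begin{itemize}
\item $\nu_0$ is the law of a stream drawn from $\nu_n$ and multiplied by an independent uniform sign;
\item for $i\ge1$, $\nu_i$ is the law of the stream played by agent $i$ when it is fed
\[
o_i(Z_1,\dots,Z_K)=\tfrac12+\tfrac\delta2\big(Z_1+\dots+Z_K-(K-1)e_{i-1}\big),
\]
where $Z_1,\dots,Z_K$ are independent with law $\nu_{i-1}$.
\end{itemize}
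The construction is by induction on time. The marginal of $\nu_{i-1}$ on the first $t-1$ rounds determines that of $\nu_i$ on the first $t$ rounds, and that of $\nu_n$ then determines that of $\nu_0$. By the same induction, each marginal extends the previous one.

Now draw $\sigma$ uniformly and $Z_{i,r}\sim\nu_{i-1}$ for $i\in[n]$ and $2\le r\le K$, all independently and before play. Set
\[
\xi_i=\tfrac\delta2\sum_{r=2}^K(Z_{i,r}-e_{i-1}).
\]
Let $x_i$ be the stream that agent $i$ actually plays, and $x_0=\sigma x_n$. Agent $i$ receives the utilities $o_i(x_{i-1},Z_{i,2},\dots,Z_{i,K})$.

\medskip\noindent\textbf{Step 2: the law of play.}
Define Markov kernels on streams by
\[
M_i(z,x)=\EE\,\Pi_i\big(x\mid o_i(z,Z_{i,2},\dots,Z_{i,K})\big).
\]
By Step 1, $\nu_{i-1}M_i=\nu_i$. Fix $\sigma$ and the imitations. By induction on time, the play equals $(x_1,\dots,x_n)$ if and only if each agent $i$, when fed $o_i(x_{i-1},Z_{i,2},\dots,Z_{i,K})$, plays $x_i$. These $n$ events concern independent private choices. The imitations of different agents are also independent, so given $\sigma$ the play has probability $\prod_iM_i(x_{i-1},x_i)$.

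Put $F=M_1\cdots M_k$ and $G=M_{k+1}\cdots M_n$. Summing over all streams except $x_k$ and $x_n$, we find that the law of $(\sigma,x_n,x_k)$ is
\begin{equation}\label{eq:loop}
P(\sigma,x,y)=\tfrac12\,F(\sigma x,y)\,G(y,x).
\end{equation}

\medskip\noindent\textbf{Step 3: information along half of the ring.}
Consider the Markov chain $X_0,\dots,X_k$ with $X_0\sim\nu_0$ and kernels $M_1,\dots,M_k$, and write $\MI$ for mutual information. For $1\le i\le k$, realize $X_i$ as the response of agent $i$ to $o_i(Z_1,\dots,Z_K)$, with $Z_1=X_{i-1}$ and fresh $Z_2,\dots,Z_K$. These $K$ streams are i.i.d., and they affect $X_k$ only through their sum and then through $X_i$. Symmetry, independence and data processing give in turn
\[
K\MI(X_{i-1};X_k)=\sum_{r=1}^K\MI(Z_r;X_k)\le\MI(Z_1,\dots,Z_K;X_k)\le\MI(X_i;X_k).
\]
The entropy of $X_k$ is at most $T\log2$, so $\MI(X_0;X_k)\le K^{-k}T\log2\le(\log2)/50$. By Pinsker's inequality, the law $\nu_0(z)F(z,y)$ is within total variation distance $\sqrt{(\log2)/100}<1/12$ of $\nu_0\otimes\nu_k$. The other half of the ring has $n-k\ge k$ hops. The same argument shows that $\nu_k(y)G(y,x)$ is within $1/12$ of $\nu_k\otimes\nu_n$.

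\medskip\noindent\textbf{Step 4: closing the loop.}
Let $P^0(\sigma,x,y)=\frac12\nu_n(x)\nu_k(y)$. On its support, define
\[
f=\frac{F(\sigma x,y)}{\nu_k(y)},\qquad h=\frac{G(y,x)}{\nu_n(x)},
\]
so that $P=fhP^0$ there by \eqref{eq:loop}. Under $P^0$, the pair $(\sigma x,y)$ has law $\nu_0\otimes\nu_k$ and the pair $(y,x)$ has law $\nu_k\otimes\nu_n$. Step 3 therefore says that $\EE_{P^0}(1-f)_+$ and $\EE_{P^0}(1-h)_+$ are at most $1/12$. For $f,h\ge0$ we have $(1-fh)_+\le(1-f)_++(1-h)_+$. Since $P$ and $P^0$ are both probability measures,
\[
d_{\mathrm{TV}}(P,P^0)=\EE_{P^0}(1-fh)_+\le\tfrac16 .
\]
Under $P^0$ the stream of agent $n$ is independent of $\sigma$. Hence $\PP(a_n^t\ne\sigma)\ge\frac12-\frac16=\frac13$ for every $t$.

\medskip\noindent\textbf{Step 5: a bounded deterministic sequence.}
Let $\mathcal B$ be the event that $|\xi_i^t|\le1/4$ for all $i$ and $t$. If $K\le1/(4\delta)$, it always holds. Otherwise, Hoeffding's inequality gives $\PP(\mathcal B^c)\le2nT\exp(-1/(8\delta^2K))\le1/12$. In both cases
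\[
\EE\big[\mathbf 1_{\mathcal B}\,\#\{t:a_n^t\ne\sigma\}\big]\ge T/3-T/12=T/4 .
\]
Some value of $(\sigma,\xi)$ in $\mathcal B$ thus yields at least $T/4$ errors in expectation. Its utilities lie in $[0,1]$, and each error costs at least $\delta/n$ in welfare.
\end{proof}

\subsection{The Minimax Exponent}

Call a sequence \emph{balanced} if, for some $\delta>0$, it is persistently $\delta$-interdependent and $|W^t(\ba)-W^t(\ba')|\le\delta$ for all $t,\ba,\ba'$. The environment may then make the agents hard to hear, but only by lowering the stakes as much. A trade-off of this kind underlies the $\sqrt T$ rate of \cite{Gan} for collisions. It does not suffice in general games.

\begin{corollary}\label{cor:exp}
Let $R_T^\star$ be the minimax regret of completely uncoupled algorithms over balanced sequences, for $n$ agents with two actions each. Then
\[
c_n\frac{T^{1-1/(2\lfloor n/2\rfloor)}}{\sqrt{\log T}}\le R_T^\star\le C_nT^{1-c/n}.
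\]
With $O(\log T)$ shared random bits, the minimax regret is at most $C_nT^{17/18}\sqrt{\log T}$ for every $n$.
\end{corollary}

\begin{proof}
The sequences of Theorem~\ref{thm:lower} are balanced. Taking $K=\lceil(50T)^{1/k}\rceil$ and $\delta=(8K\log(24nT))^{-1/2}$ gives the lower bound.

For the upper bounds, tune ATEL to a level $\delta_0$. If $\delta\le\delta_0$, any play has regret at most $\delta_0T$. Otherwise Corollary~\ref{cor:delta} applies at level $\delta_0$. For $\delta_0=T^{-c/n}$ with $c$ small enough, it gives $R_T\le C_nT^{3/4}$. With shared bits, take $\delta_0=T^{-1/18}$.
\end{proof}

\section{Conclusion}

Completely uncoupled agents can maximize welfare at the square-root rate without any statistical model of the noise, as long as their influence on one another exceeds a sharp threshold. They must first agree on some randomness that the environment cannot have anticipated, and in the worst case this costs $\delta^{-\Theta(n)}$.

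We have not determined the constant in this exponent, nor which influence graphs allow a faster start. ATEL also uses growing memory and tables obtained by the probabilistic method, and its polynomial factors are not optimized. A practical version remains to be found.

\appendix

\section{Proof of the ATEL Regret Bound}\label{app:upper}

We may assume that $S\le T$ and that the handshake ends before round $T$, since otherwise the claimed bound exceeds $T$. Then $nN$, $\bar n^3$ and $\ell$ are all at most $T$. By Assumption~\ref{ass} every agent has at least two actions, so $N\ge4$.

\subsection{Handshake}

Let $\mathcal E$ be the event that the keys $\kappa_i$ are distinct, that none of them is the key of an exceptional word of any frame, and that every frame in which all agents signal is faithful. The exceptional words do not depend on the keys. By Proposition~\ref{prop:channel},
\[
\PP(\mathcal E^c)\le n^2T^{-6}+n\cdot Tn^2\ell\cdot T^{-6}+T\cdot T^{-3}\le3T^{-2}.
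\]

\begin{lemma}\label{lem:hand}
The handshake succeeds with probability at least $1-5T^{-2}$. If it succeeds and $\mathcal E$ holds, every announcement is received correctly by all agents.
\end{lemma}

\begin{proof}
Fix an agent $i$. Before a frame of the first phase, let $J$ be the set of agents whose working list contains $\kappa_i$. If $J\ne I$, select an arc $j\to j'$ of this frame that leaves $J$. Call the frame \emph{lucky} if $J=I$ or if $j$ sends $(\kappa_i,0)$. Given the past, this has probability at least $1/\lambda$. So some attempt consists only of lucky frames, except with probability $(1-\lambda^{-\bar n})^{H_1}\le T^{-3}$. On $\mathcal E$, each lucky frame enlarges $J$ until $J=I$. Such an attempt therefore puts $\kappa_i$ in every list $\mathcal K_j$.

In the second phase, on $\mathcal E$, a word bearing a true key is heard only if it was sent. By induction, the sets $\mathcal C_j$ contain only true cards. Fix a card $v$, let $J$ be the set of agents holding it, and select an arc $j\to j'$ as before. Call a frame lucky if $J=I$ or if $j$ sends $(\kappa_{j'},v)$. Also call it lucky if some list misses a true key or some agent holds a false card. Given the past, a frame is lucky with probability at least $1/(\bar n\lambda H_1)$. Split the phase into $\bar n$ groups of $H_2$ frames. Each group contains a lucky frame, except with probability $T^{-3}$. If all of them do, $\mathcal E$ holds and the first phase has spread all keys, then everybody receives $v$. The total failure probability is at most $3T^{-2}+(n+n\bar n)T^{-3}\le5T^{-2}$.

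Finally, on $\mathcal E$, the announced word is the only word with key $\kappa^\star$ heard during an announcement. The set of agents who know it grows in each frame until it is $I$.
\end{proof}

We have $\lambda\le C\bar n^2\gamma^{-3}$ and $\bar n/\gamma\ge8$. So the handshake lasts at most $(\bar n/\gamma)^{C\bar n}D\log^2T$ rounds, which is the second term of Theorem~\ref{thm:upper}.

If the agents share a random key and seed, they use them as $\kappa^\star$ and $\rho^\star$ and skip the first phase. In the second phase they send and accept only the key $\kappa^\star$. A frame is then lucky with probability at least $1/\bar n$, so the same proof works with $H_2=\lceil3\bar n\log T\rceil$.

\subsection{Learning with a Random Tape}

In this subsection the agents are handed the true cards and a tape of independent uniform variables, and all announcements are delivered correctly.

Fix a block and condition on the past. Let $x^t=1-W^t$, let $X=\sum_tx^t$ over the first $L$ rounds of the block, and let $z=\EE_pX$. Here $\EE_p$, $\Var_p$ and $\Cov_p$ refer to a profile drawn from $p$. Define
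\[
\mu=-\eta^{-1}\log\EE_pe^{-\eta\tilde X}.
\]

\begin{lemma}\label{lem:block}
Over these $L$ rounds, $\EE\sum_tx^t(\ba^t)\le\EE\mu+S$. Moreover, $\EE\tilde X(\ba)\le X(\ba)+1$ for all $\ba$.
\end{lemma}

\begin{proof}
At most $r=(n+1)D$ rounds are reserved. Consider the auxiliary play that applies step 3 in all $L$ rounds, using the updated benchmark as soon as $t>s$. It differs from the actual play only in reserved rounds.

Given $s$ and $\ba'$, the trial is accepted with probability $W^s(\ba')$. So given $s$, the expected loss of the benchmark in a round $t>s$ is
\[
\EE_p[W^sx^t]+(1-\EE_pW^s)\,\EE_px^t=\EE_px^t-\Cov_p(x^s,x^t).
\]
This is the identity that links reinforcement learning to replicator dynamics \cite{BS}. All other profiles of the auxiliary play have law $p$. The benchmark is played with probability $1/2$, and $2\sum_{s<t}\Cov_p(x^s,x^t)\ge\Var_pX-L/4$. Hence
\begin{equation}\label{eq:loss}
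\EE\sum_tx^t(\ba^t)\le z-\frac1{2L}\sum_{s<t}\Cov_p(x^s,x^t)+r\le z-\eta\Var_pX+\frac1{16}+r .
\end{equation}

Now let $\hat X=\frac1n\sum_i\hat X_i$, so that $0\le\hat X\le\tilde X\le\hat X+1$. We have $\eta(z-\hat X)\le\eta L\le1$. The inequalities $e^y\le1+y+y^2$ for $y\le1$ and $\log y\le y-1$ give
\[
\mu\ge z-\eta^{-1}\log\EE_pe^{\eta(z-\hat X)}\ge\EE_p\hat X-\eta\,\EE_p(\hat X-z)^2 .
\]
Given $s$, the variable $\hat X(\ba)$ is a sum of independent terms, one for each unreserved round $t$. That term has mean $x^t(\ba)$ and second moment at most $2/p(\ba)$. So the conditional variance of $\hat X(\ba)$ is at most $2L/p(\ba)$, and its conditional mean lies in $[X(\ba)-r,X(\ba)]\cap[0,L]$. This proves the second claim, and also
\[
\EE(\hat X(\ba)-z)^2\le(X(\ba)-z)^2+2Lr+2L/p(\ba).
\]
With $\eta=1/(4L)$ we obtain
\begin{equation}\label{eq:mix}
\EE\mu\ge z-\eta\Var_pX-\tfrac32r-\tfrac12N .
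\end{equation}
The variances in \eqref{eq:loss} and \eqref{eq:mix} cancel. The remaining difference $\frac52r+\frac N2+\frac1{16}$ is at most $S$, because $n\ge2$ and $N\ge4$.
\end{proof}

Index the complete blocks by $b$. By the update rule the $\mu_b$ telescope, so for every $\ba$,
\[
\sum_b\mu_b=-\frac1\eta\log\Big(\frac1N\sum_{\ba'}e^{-\eta\sum_b\tilde X_b(\ba')}\Big)\le\sum_b\tilde X_b(\ba)+4L\log N .
\]
There are at most $T/L$ complete blocks. Each spends $S$ rounds on its update, and at most $L+S$ rounds remain at the end. By Lemma~\ref{lem:block}, the regret after the handshake against any fixed profile is at most
\begin{equation}\label{eq:ideal}
4L\log N+(2S+1)\frac TL+L+S\le C\sqrt{ST\log N}.
\end{equation}
Here we used $S\le T$ and $L\le2\sqrt{ST/\log N}$.

\subsection{Removing the Idealizations}\label{app:tape}

First restore the real announcements. Since $\EE\hat X_i(\ba)\le L$, Markov's inequality shows that all values to be announced are at most $T^{12}$, except with probability $nNT\cdot T^{-12}\le T^{-10}$. Outside this event and $\mathcal E^c$, the run is unchanged. So \eqref{eq:ideal} increases by at most a constant.

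Next we choose the tapes. An \emph{instance} $\mathbf u$ consists of sizes of action sets with $nN\le T$ and a sequence of $\{0,1\}$-valued tables. There are at most $T^{T+1}2^{T^2}$ instances. Let $\Phi(\omega,\mathbf u)\in[0,T]$ be the expected welfare collected after the handshake by agents who are handed the true cards and the tape $\omega$. The expectation is over keys and private choices. Draw $\omega_1,\dots,\omega_{T^6}$ independently and uniformly. For a given instance, Hoeffding's inequality shows that
\[
\Big|T^{-6}\sum_{\rho}\Phi(\omega_\rho,\mathbf u)-\EE_\omega\Phi(\omega,\mathbf u)\Big|\le1
\]
fails with probability at most $2e^{-2T^4}$. By a union bound, some list of tapes satisfies this for all instances. We fix such a list, which depends only on the parameters of ATEL. Averaging over $\mathbf u$ extends the inequality to random tables.

The seed $\rho^\star$ is uniform and independent of the keys, the tables and the private choices made after the handshake. So using $\omega_{\rho^\star}$ in place of a random tape costs at most $1$. Finally, ATEL coincides with the run in which the cards are handed out whenever the handshake succeeds. By Lemma~\ref{lem:hand}, this costs at most another constant. Adding the length of the handshake to \eqref{eq:ideal} and recalling that $S=n^2ND$ proves Theorem~\ref{thm:upper}. \qed

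\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $A_1=A_2=\{-1,1\}$.

\medskip\noindent\textbf{(i).}
Draw independent uniform signs $\sigma,z^1,\dots,z^T$ and set
\[
u_1^t(\ba)=\tfrac12(1+z^ta_2),\qquad u_2^t(\ba)=\tfrac12(1+\sigma a_1).
\]
Each game is $1$-interdependent. Whatever agent $2$ does, the utilities of agent $1$ are fair bits, independent of $\sigma$ and of the randomness of the algorithm. So $a_1^t$ is independent of $\sigma$, and the expected welfare is $1/2$ per round. The profile $(\sigma,1)$ has expected welfare $3/4$. The regret, averaged over the signs, is therefore at least $T/4$.

The influence of $1$ on $2$ is $1/4$. In a period, $V_2(\bar u_1)=\bar z^2/4\in[0,1/4]$ has mean $1/(4\tau)$, where $\bar z$ is the average of the $z^t$. By Hoeffding's inequality, some frame fails to be $(\frac1{4\tau}-\gamma)$-connected with probability at most $Te^{-32\gamma^2D/\tau}\le1/T$. Since $R_T\le T$, some realization outside this event has $R_T\ge T/4-1$.

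\medskip\noindent\textbf{(ii).}
Let $h=\tau\lfloor D/(2\tau)\rfloor\in[D/3,D/2]$, and draw an independent uniform sign $\sigma_b$ for each frame $b$. In the first $h$ rounds of frame $b$, set $u_1=\frac12$ and $u_2=\frac12(1+\sigma_ba_1)$. In its other rounds, set $u_1=1-u_2=\frac12(1+a_1a_2)$. Both influences are at least $1/8$ in every frame, so Assumption~\ref{ass} holds.

During the first $h$ rounds of frame $b$, the action of agent $1$ is independent of $\sigma_b$. The expected total welfare is therefore $T/2$. The best fixed profile collects $T/2+\frac h4|\sum_b\sigma_b|$. By Khintchine's inequality, the average regret is at least $\frac D{12}\sqrt{T/(2D)}\ge\sqrt{DT}/17$, and some realization attains this bound. \qed

\end{document}
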